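\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,tcolorbox}
\usepackage[square,sort,comma,numbers]{natbib}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberwithin=section]{assumption}
\declaretheorem{proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sspace}{\mathcal{S}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Second Moment Proof of the Approximation Error Bound\\
in Convex Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex Reinforcement Learning (RL) scores a policy by a non-linear function of its state
distribution. The function can be applied to the expected distribution (\emph{infinite trials})
or to the empirical distribution of $n$ episodes (\emph{finite trials}). The main theorem of
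Mutti, De Santi, De Bartolomeis, and Restelli (2022) states that optimizing the former objective
loses at most $4LT\sqrt{2S\log(4T/\delta)/n}$ in the latter, for an $L$-Lipschitz function, $S$
states, horizon $T$, and confidence $1-\delta$. Their proof combines a decomposition over time, a
union bound, and an exponential concentration inequality. In this paper, we replace all three
with the formula for the variance of an average. The resulting proof consists of two chains of
elementary inequalities, and it gives the stronger bound $2L\sqrt{S/n}$. We also show by example
that this bound is optimal up to a constant factor for every horizon when $n\ge S\ge 3$.
\end{abstract}

\section{Introduction}
In standard Reinforcement Learning (RL), the value of a policy is linear in the frequencies with
which it visits the states. Problems such as imitation and exploration call for non-linear
functions of those frequencies, and they are studied together under the name of \emph{convex}
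RL~\cite{hazan,zhang20,zahavy}. Without linearity, it matters whether the frequencies are averaged
before or after the function is applied. Mutti, De Santi, De Bartolomeis, and
Restelli~\cite{mutti22} drew attention to this distinction between \emph{infinite trials} and
\emph{finite trials}. Their main result, the Approximation Error theorem, bounds the loss of a
policy that is optimized for infinite trials and then evaluated on $n$ of them.

However, their proof uses stronger tools than the statement requires. It controls the tails of
$2T$ empirical distributions, one for each time step of each of two policies. The loss is a
difference of two expectations, so no tail needs to be controlled. There is also no need to
separate the time steps. However its states depend on one another, a whole episode produces a
single probability vector, whose Euclidean norm is at most one. An average of $n$ independent such
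vectors has total variance at most $1/n$, and the theorem follows.

In this paper, we carry out that argument. The variance computation is classical in distribution
estimation (see, e.g.,~\cite{berend}). Our contribution is to observe that, applied to whole
episodes, it proves the theorem of~\cite{mutti22} in full and removes the horizon, the logarithm,
and the confidence level from it. After fixing notation (Section~\ref{sec:prelim}), we state the
result and compare the two proofs (Section~\ref{sec:upper}). We then show that the new rate cannot
be improved (Section~\ref{sec:lower}), and we discuss where the ingredients come from
(Section~\ref{sec:related}). Appendix~\ref{app} contains complete proofs.

\section{Preliminaries}
\label{sec:prelim}
This section fixes the notation, which mostly follows~\cite{mutti22}. We write
$[T]=\{1,\dots,T\}$.

\subsection{Probabilities and Norms}
For a finite set $\Sspace$ of size $S$, let $\Delta(\Sspace)\subset\mathbb{R}^S$ be the set of
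probability vectors on $\Sspace$. We use the norms $\|x\|_1=\sum_s|x(s)|$ and
$\|x\|_2=(\sum_s x(s)^2)^{1/2}$.

\subsection{Markov Decision Processes}
A tabular Markov Decision Process (MDP) has a set $\Sspace$ of $S$ states, a finite set of
actions, a transition model $P$, an initial distribution $\mu$, and a horizon $T\ge1$. An episode
starts at $s_0\sim\mu$. At step $t$, a policy $\pi$ draws an action $a_t$, possibly using the
history of the current episode, and the state moves to $s_{t+1}\sim P(\cdot\,|\,s_t,a_t)$. The
policy is \emph{stationary} if the law of $a_t$ is a fixed function of $s_t$.

The empirical distribution of an episode is the random vector $d\in\Delta(\Sspace)$ given by
$d(s)=\frac1T\sum_{t\in[T]}\mathbf{1}(s_t=s)$.\footnote{Theorem~\ref{thm:main} only uses
$d\in\Delta(\Sspace)$, so it is unaffected by whether $s_0$ is counted.} Its mean
$d^\pi=\E_\pi[d]$ is the state distribution of $\pi$. We write $d_n$ for the average of the
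empirical distributions of $n$ independent episodes of $\pi$.

\section{The Approximation Error of Convex RL in Finite Trials}
Let $\Pi$ be any set of policies, for instance the stationary ones, and let
$\F:\Delta(\Sspace)\to\mathbb{R}$. The two objectives to be maximized over $\Pi$ are the
following.
\begin{tcolorbox}[colframe=white]
\centering\textbf{Infinite Trials and Finite Trials Objectives}
\begin{equation*}
\zeta_\infty(\pi):=\F(d^\pi),\qquad\qquad \zeta_n(\pi):=\E_\pi\big[\F(d_n)\big]
\end{equation*}
\end{tcolorbox}
As in~\cite{mutti22}, the function $\F$ need not be convex or concave. The only hypothesis on it
is the one made there.
\begin{assumption}[Lipschitz]
\label{ass:lip}
There is a constant $L$ such that $|\F(x)-\F(y)|\le L\|x-y\|_1$ for all
$x,y\in\Delta(\Sspace)$.
\end{assumption}

\subsection{Bounding the Error with a Second Moment}
\label{sec:upper}
The rightmost expression below is the bound of~\cite{mutti22}, where it is asserted with
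probability at least $1-\delta$. Here the inequalities hold deterministically.
\begin{tcolorbox}[colframe=white]
\begin{restatable}[Approximation Error]{theorem}{mainTheorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:lip} holds. For any $n\ge1$, any
$\pi^\dagger\in\argmax_{\pi\in\Pi}\zeta_n(\pi)$, any
$\pi^\star\in\argmax_{\pi\in\Pi}\zeta_\infty(\pi)$, and any $\delta\in(0,1]$,
\begin{equation*}
err:=\big|\zeta_n(\pi^\dagger)-\zeta_n(\pi^\star)\big|
\;\le\;2L\sqrt{\frac Sn}\;\le\;4LT\sqrt{\frac{2S\log(4T/\delta)}{n}}.
\end{equation*}
\end{restatable}
\end{tcolorbox}
The proof shows that $\zeta_n$ and $\zeta_\infty$ differ by at most $L\sqrt{S/n}$ at every policy,
and then it uses this fact at $\pi^\dagger$ and at $\pi^\star$. The minimization version follows
by replacing $\F$ with $-\F$.

Both our proof and that of~\cite{mutti22} use the Lipschitz assumption to pass to
$\|d_n-d^\pi\|_1$. From that point, the earlier proof \textbf{(1)} bounds this distance by the
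largest of $T$ per-step distances, \textbf{(2)} takes a union bound over steps and policies,
\textbf{(3)} imports the $\ell^1$ deviation inequality of Weissman et al.~\cite{weissman}, and
\textbf{(4)} inserts the resulting high-probability bound into an expectation. To be rigorous,
the last step also has to account for the exceptional event, for instance by integrating the
tail. None of the four steps occurs in our proof. Their place is taken by the Cauchy--Schwarz
inequality and the additivity of variance, in lines \eqref{eq:b}--\eqref{eq:d} of
Appendix~\ref{app}.

\subsection{Tightness of the Bound}
\label{sec:lower}
Could a finer argument give a better rate? The simplex has $\ell^1$ diameter $2$, so we always
have $err\le2L$. Together with Theorem~\ref{thm:main}, this gives
$err\le2L\min\{1,\sqrt{S/n}\}$. The next result, which plays no role in the proof of the theorem,
matches this bound within a factor of $8$.
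\begin{restatable}[Tightness]{proposition}{lowerBound}
\label{prop:lower}
Let $\Pi$ be the set of stationary policies or any larger set. For all $S\ge3$, $T\ge1$, $n\ge1$,
and $L>0$, there are an MDP with $S$ states, two actions, and horizon $T$, and a concave $\F$
satisfying Assumption~\ref{ass:lip}, such that every choice of $\pi^\dagger$ and $\pi^\star$ has
\begin{equation*}
err\;\ge\;\frac L4\min\Big\{1,\sqrt{\frac Sn}\Big\}.
\end{equation*}
\end{restatable}
In the example, the agent can either pay a small cost to stay in place or jump to a random
absorbing state. Jumping gives a state distribution that is perfectly balanced in expectation but
unbalanced over $n$ trials. Since the states are absorbing, longer episodes do not restore the
balance.

\section{Related Work}
\label{sec:related}
The infinite trials problem was developed in~\cite{hazan,zhang20,zahavy}, among others. The finite
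trials formulation and the theorem reproved here are due to~\cite{mutti22}. That paper also derives
a single trial regret bound from~\cite{chatterji}, a separate result that we do not treat. Its
journal extension~\cite{mutti23} studies non-Markovian policies and the computational and
statistical complexity of the problem.

The closest subsequent work is by Santos, Sardinha, and Melo~\cite{santos}, who compare the two
objectives over an infinite horizon. For Lipschitz $\F$, they bound the deviation of the realized
utility with a per-step decomposition, a union bound, and a concentration inequality. For strongly
convex $\F$, they use the same variance identity as our line~\eqref{eq:c}, but to bound
$\zeta_n(\pi)-\zeta_\infty(\pi)$ from \emph{below} at a fixed policy. They also separate the
objectives by means of absorbing states, as we do in Proposition~\ref{prop:lower}. We are not
aware of an earlier proof of the theorem of~\cite{mutti22} that avoids tail bounds.

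Our tools are known in other settings. For $T=1$, the estimate
$\E\|d_n-d^\pi\|_1\le\sqrt{S/n}$ is the standard bound for an empirical distribution, and Berend
and Kontorovich~\cite[Lemma~8 and Eq.~(13)]{berend} prove it with variances and Cauchy--Schwarz.
Estimates of the same kind are used to compare finite populations with their mean-field
limits~\cite{cecchin,mondal}, and~\cite{mondal} gives one for independent $[0,1]$-valued
variables. The occupancy of a whole trajectory is treated as a bounded Euclidean vector in the
actor-critic analysis of~\cite{zhang21}. Finally, comparing the maximizers of two uniformly close
objectives is the usual argument for empirical risk minimization, and the moment inequality in the
proof of Proposition~\ref{prop:lower} is the classical fourth moment method (see~\cite{berger}).

\section{Conclusion and Future Directions}
We have derived the Approximation Error theorem of~\cite{mutti22} from the variance of an average
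of independent episodes. The argument improves the bound to $2L\sqrt{S/n}$, and an example shows
that the worst-case error has order $L\min\{1,\sqrt{S/n}\}$ for every horizon and every $S\ge3$.
We have not determined the best constant. It would also be useful to know for which MDPs the
variance in line~\eqref{eq:c} decays with $T$ uniformly over policies, since in those MDPs long
episodes can compensate for having few trials.

\begin{thebibliography}{99}
\bibitem{berend} D.~Berend and A.~Kontorovich. On the convergence of the empirical distribution.
arXiv:1205.6711, 2012.
\bibitem{berger} B.~Berger. The fourth moment method. \emph{SIAM Journal on Computing},
26(4):1188--1207, 1997.
\bibitem{cecchin} A.~Cecchin. Finite state $N$-agent and mean field control problems.
arXiv:2010.11569, 2020.
\bibitem{chatterji} N.~Chatterji, A.~Pacchiano, P.~Bartlett, and M.~Jordan. On the theory of
reinforcement learning with once-per-episode feedback. In \emph{NeurIPS}, 2021.
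\bibitem{hazan} E.~Hazan, S.~Kakade, K.~Singh, and A.~Van Soest. Provably efficient maximum
entropy exploration. In \emph{ICML}, 2019.
\bibitem{mondal} W.~U. Mondal, M.~Agarwal, V.~Aggarwal, and S.~V. Ukkusuri. On the approximation
of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control
(MFC). \emph{Journal of Machine Learning Research}, 23(129):1--46, 2022.
\bibitem{mutti22} M.~Mutti, R.~De Santi, P.~De Bartolomeis, and M.~Restelli. Challenging common
assumptions in convex reinforcement learning. In \emph{NeurIPS}, 2022. arXiv:2202.01511.
\bibitem{mutti23} M.~Mutti, R.~De Santi, P.~De Bartolomeis, and M.~Restelli. Convex reinforcement
learning in finite trials. \emph{Journal of Machine Learning Research}, 24(250):1--42, 2023.
\bibitem{santos} P.~P. Santos, A.~Sardinha, and F.~S. Melo. The number of trials matters in
infinite-horizon general-utility Markov decision processes. In \emph{ICML}, 2025.
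arXiv:2409.15128.
\bibitem{weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution. Technical report,
Hewlett-Packard Labs, 2003.
\bibitem{zahavy} T.~Zahavy, B.~O'Donoghue, G.~Desjardins, and S.~Singh. Reward is enough for
convex MDPs. In \emph{NeurIPS}, 2021.
\bibitem{zhang21} J.~Zhang, A.~S. Bedi, M.~Wang, and A.~Koppel. MARL with general utilities via
decentralized shadow reward actor-critic. arXiv:2106.00543, 2021.
\bibitem{zhang20} J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang. Variational
policy gradient method for reinforcement learning with general utilities. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app}

\mainTheorem*
\begin{proof}
For any policy $\pi$, we have
\begin{align}
\big|\zeta_n(\pi)-\zeta_\infty(\pi)\big|^2
&\le L^2\,\E_\pi\|d_n-d^\pi\|_1^2 \label{eq:a}\\
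&\le L^2S\,\E_\pi\|d_n-d^\pi\|_2^2 \label{eq:b}\\
&=\frac{L^2S}{n}\sum_{s\in\Sspace}\operatorname{Var}_\pi[d(s)] \label{eq:c}\\
&\le\frac{L^2S}{n}. \label{eq:d}
\end{align}
Here \eqref{eq:a} is $(\E Z)^2\le\E Z^2$ for $Z=\F(d_n)-\F(d^\pi)$, followed by
Assumption~\ref{ass:lip}, and \eqref{eq:b} is Cauchy--Schwarz. Line~\eqref{eq:c} holds because
$d_n(s)$ is an average of $n$ independent copies of $d(s)$, whose mean is $d^\pi(s)$.
Line~\eqref{eq:d} holds because $\operatorname{Var}_\pi[d(s)]\le\E_\pi[d(s)^2]\le d^\pi(s)$ and
$\sum_s d^\pi(s)=1$.

Thus $\zeta_n$ and $\zeta_\infty$ differ by at most $\eta:=L\sqrt{S/n}$ at every policy. By the
optimality of $\pi^\dagger$ and $\pi^\star$,
\begin{equation*}
\zeta_n(\pi^\star)\;\le\;\zeta_n(\pi^\dagger)\;\le\;\zeta_\infty(\pi^\dagger)+\eta
\;\le\;\zeta_\infty(\pi^\star)+\eta\;\le\;\zeta_n(\pi^\star)+2\eta,
\end{equation*}
so $err\le2\eta$. The second inequality of the theorem holds since $T\ge1$ and
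$\log(4T/\delta)\ge\log4>1$.
\end{proof}

\lowerBound*
\begin{proof}
Set $k=\lfloor(S-1)/2\rfloor\ge S/4$, $m=\min\{1,\sqrt{S/n}\}$, and $\epsilon=m/40$. The states
are $0,\pm1,\dots,\pm k$, together with one unreachable state if $S$ is even. Episodes start at
$s_0=0$, and every other state is absorbing. In state $0$, the action \emph{stay} leads back to
$0$, and the action \emph{jump} leads to a uniformly random element of $\{\pm1,\dots,\pm k\}$.
Define
\begin{equation*}
\F(x)=-L\Big(\epsilon\,x(0)+\sum_{j\in[k]}\big|x(j)-x(-j)\big|\Big).
\end{equation*}
This function is concave, and it is $L$-Lipschitz because $\epsilon\le1$. The policy that always
stays has $\zeta_n=-L\epsilon$, so $\zeta_n(\pi^\dagger)\ge-L\epsilon$.

By symmetry, every policy has $d^\pi(j)=d^\pi(-j)$, and hence
$\zeta_\infty(\pi)=-L\epsilon\,d^\pi(0)$. The maximum value $0$ is attained exactly by the policies
that jump at the first step with probability one. Under $\pi^\star$, therefore, each episode spends
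all of the steps $1,\dots,T$ in a single uniformly random state of $\{\pm1,\dots,\pm k\}$. For each
$j\in[k]$, the variable $X=n\,(d_n(j)-d_n(-j))$ is then a sum of $n$ independent variables, each
equal to $+1$ with probability $1/(2k)$, to $-1$ with probability $1/(2k)$, and to $0$ otherwise.
Writing $\lambda=n/k$, we obtain
\begin{equation*}
\E X^2=\lambda,\qquad \E X^4=\frac nk+\frac{3n(n-1)}{k^2}\le\lambda+3\lambda^2.
\end{equation*}
H\"older's inequality gives $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$, so
$\E|X|\ge\lambda/\sqrt{1+3\lambda}$. Since $1+3\lambda\le1+12n/S\le13/m^2$, it follows that
\begin{equation*}
\zeta_n(\pi^\star)=-\frac{Lk}{n}\,\E|X|\;\le\;-\frac{L}{\sqrt{1+3\lambda}}
\;\le\;-\frac{Lm}{\sqrt{13}}.
\end{equation*}
Therefore $err\ge Lm\,(1/\sqrt{13}-1/40)\ge Lm/4$.
\end{proof}

\end{document}
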